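# Counting Bottlenecks in Wireless Multihop Networks: Joint Congestion and Power Control Under Shadowing and Symmetric Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—**With fixed, generic link capacities, $S$ flows create at most $S$ bottleneck links. If transmit powers are optimized together with source rates, is the queueing delay spread over the whole network instead? We study this question for planar interference-limited networks without power limits. Links are separated but not isolated, cross gains are symmetric and decay with exponent $\alpha>2$, and direct gains have independent log-normal shadowing of strength $0<\sigma\le3$. For equilibria whose normalized link rates differ by a bounded amount, we prove that, with high probability, most of the delay sits on a number of links that is at most linear in $S$ and independent of the network size. The bound holds for all utility functions simultaneously. For fixed $S$ and $\sigma\to0$, the worst-case number of such links is $\sigma^{-2/(\min\{\alpha,4\}-3)+o(1)}$ if $\alpha>3$, and $\exp(\Theta(\sigma^{-2}))$ if $2<\alpha<3$.**

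*Index Terms*—**Anderson localization, bottleneck links, congestion control, Lagrange duality, power control, shadowing, utility maximization.**

## I. Introduction

WE STUDY where packets wait in a wireless multihop network whose transport and physical layers are jointly optimized. With fixed capacities, congestion control slows each source until only a few links are saturated, and all queueing occurs there. Chiang [1] added a power control that moves capacity toward links with long queues. In a four-link experiment he saw the delays draw closer together, and interpreted this as power control keeping bottlenecks from forming.

The optimality conditions seem to support that reading. A link with spare capacity could lower its power and help its neighbors. Hence at the joint optimum *every* link is saturated and has a positive delay. In a perfectly regular network, the delays are even equal.

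However, positive delays need not be comparable delays. We ask how many links it takes to account for, say, 90% of the total. In the setting of the abstract, any amount of shadowing restores the classical answer up to a factor that does not depend on the network size. There are two difficulties in proving this. Interference couples all links, so there is no basic solution whose support could be counted. Also, the sources adapt to the shadowing, so the loads are not independent of the randomness.

Section II reviews related work and Section III gives the model. Section IV expresses the delays through an eigenvector. Section V proves the upper bound, and Section VI shows that its dependence on $\sigma$ is essentially right for $\alpha\ne3$. Section VII treats power limits, exact rates, and asymmetry.

## II. Background and Related Work

Congestion control can be viewed as solving a utility maximization problem whose dual variables are link prices [2]. In TCP Vegas the prices are queueing delays [3]. The jointly optimal congestion-control and power-control (JOCP) algorithm of [1] extends this to capacities that depend on powers. Optimal wireless operating points are known to be described by Perron eigenvectors [4], [5], and Lemma 1 below is an instance of this.

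The closest work is by Moustakas, Mertikopoulos, and Bambos [6], who related power control in a random network to the Anderson model. They fix the signal-to-interference ratio (SIR) target and study feasibility and the distribution of powers. Their model has no elastic sources or prices. The effect of shadowing on the number of simultaneously feasible links is studied in [7].

For the Anderson model itself, localization is known at large disorder or extreme energies [8], and power-law hopping is treated in [9]. Extreme eigenvalues and eigenvectors in growing boxes are analyzed in [10], [11]. A recent preprint obtains pure point spectrum at every positive disorder for the planar nearest-neighbor model with uniform potentials [12]. These results concern a prescribed random operator. Our operator has $S$ parameters chosen *after* the disorder is seen, and we need a bound valid at every size with explicit dependence on $\sigma$. We are not aware of such a bound even for $S=1$.

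Several ideas are borrowed. The balance of scales is that of Imry and Ma [13]. The critical exponent, $3/2$ times the dimension, was identified by physical arguments and numerics in [14]. Lemma 3 uses the IMS localization formula [15], and Lemmas 4 and 5 are in the spirit of the Wegner and Minami estimates [16], [17].

## III. Problem Formulation

There are $L\ge3$ links at points $z_l\in\mathbf R^2$, with $d_{lk}=|z_l-z_k|\ge1$ for $l\ne k$. There are $S$ flows on fixed routes, with 0–1 routing matrix $\mathbf R$. The gain from transmitter $k$ to receiver $l$ is $G_{lk}$. We assume the following.

- **(A1)** The cross gains are deterministic and $0\le G_{lk}=G_{kl}\le d_{lk}^{-\alpha}$, where $\alpha>2$.
- **(A2)** For a constant $\beta>0$, every link $l$ has some $k\ne l$ with $G_{lk}\ge\beta$. Every link carries a flow, and consecutive links of a route have positive cross gain.
- **(A3)** $G_{ll}=g_le^{-\sigma\xi_l}$, where the $g_l>0$ are arbitrary, the $\xi_l$ are independent standard normals, and $0<\sigma\le3$ (about 13 dB).

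Symmetric gains with $\alpha=4$ are used in the experiments of [1]. With $I_l=\sum_{k\ne l}G_{lk}P_k$ and the high-SIR rate $c_l(\mathbf P)=\log(G_{ll}P_l/I_l)$, the problem is

$$
\text{maximize }\sum_sU_s(x_s)\quad\text{subject to }\ \mathbf{Rx}\preceq\mathbf c(\mathbf P),\ \ \mathbf x\succeq0,\ \ \mathbf P\succ0. \tag{1}
$$

The utilities are concave and differentiable, with $U_s'>0$. Without power limits, receiver noise does not change the dual function, since scaling up all powers removes its effect. Thus (1) has the same optimal prices as problem (2) of [1].

An *equilibrium* is a KKT point $(\mathbf x,\mathbf P,\boldsymbol\lambda)$ of (1). We use only complementary slackness, the positivity of the total price on each route, and stationarity in the powers:

$$
\lambda_l=\sum_{k\ne l}\lambda_kQ_{kl},\qquad Q_{kl}=G_{kl}P_l/I_k. \tag{2}
$$

The *number of bottlenecks* is

$$
N_\epsilon=\min\Big\{|\mathcal B|:\ \sum_{l\notin\mathcal B}\lambda_l\le\epsilon\sum_l\lambda_l\Big\}.
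$$

The name has an operational meaning. By weak duality, multiplying every direct gain outside such a set $\mathcal B$ by $e^t$, $t>0$, raises the optimal utility by at most $\epsilon t\sum_l\lambda_l$.

The *normalized rate* of link $l$ is $y_l=c_l-\log g_l$, and the *spread* of an equilibrium is $\max_ly_l-\min_ly_l$. If the $g_l$ are equal, the spread is at most the largest link rate, and by Lemma 1 it is zero when $S=1$.

## IV. Equilibrium Prices and Eigenvector Interpretation

For $\mathbf y\in\mathbf R^L$, let $A=A(\mathbf y)$ be the symmetric matrix with zero diagonal and

$$
A_{lk}=G_{lk}\exp\Big(\frac{y_l+y_k+\sigma\xi_l+\sigma\xi_k}{2}\Big).
$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_B$ for the principal submatrix on a set $B$.

*Lemma 1:* At an equilibrium, all prices are positive and $\mathbf c=\mathbf{Rx}$. The vector $\psi_l=\sqrt{\lambda_l}$ satisfies $A\psi=\psi$, and $\|A\|=1$.

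*Proof:* The matrix $Q$ is stochastic and reversible with respect to the weights $P_lI_l$. By (2), $\lambda_l$ is a constant multiple of $P_lI_l$ on each connected component of the graph of positive cross gains. Each component contains a whole route, so the multiple is positive. Complementary slackness gives $\mathbf c=\mathbf{Rx}$.

Since $A_{lk}=G_{lk}\sqrt{P_lP_k/(I_lI_k)}$, we have $\sum_kA_{lk}\sqrt{P_kI_k}=\sqrt{P_lI_l}$. Thus $A\psi=\psi$, and a positive eigenvector belongs to the spectral radius. ∎

Some intuition may help before the proof. Confining $\psi$ to a square of side $r$ costs about $r^{-\min\{2,\alpha-2\}}$ in the eigenvalue. The average shadowing on that square fluctuates by about $\sigma/r$. If $\alpha>3$, the fluctuation wins at large $r$, and the prices gather in a few unlucky squares. If $\alpha<3$, concentration must wait for an individual deep fade, which appears when $\sigma\sqrt{\log L}$ is of order one.

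## V. Number of Bottlenecks: Concentration Theorem

*Theorem 1:* Assume (A1)–(A3), and fix $\epsilon,\delta\in(0,1/2]$ and $\Delta\ge0$. There is a constant $C$, depending only on $\alpha,\beta,\epsilon,\delta$ and, in part (b), on $\nu$, with the following property. Each bound below holds with probability at least $1-\delta$, simultaneously for all utilities and all equilibria of spread at most $\Delta$.

(a) If $\sigma^2\log L\ge C(1+\Delta)^2$, then $N_\epsilon\le Ce^{C\Delta}S$.

(b) If $\alpha>3$, $1<\nu\le2$, and $\nu<\alpha-2$, then for every $L$,

$$
N_\epsilon\le Ce^{C\Delta}\,S\,\sigma^{-2/(\nu-1)}\log(4/\sigma).
$$

Since $N_\epsilon\le L$, part (a) gives a bound free of $L$ for every $\alpha>2$:

$$
N_\epsilon\le Ce^{C\Delta}S+\exp\big(C(1+\Delta)^2/\sigma^2\big).
$$

The proof shows that prices live in regions that are almost infeasible on their own. A region that is often almost infeasible is also often infeasible, so a feasible network has few such regions. Adapting $S$ rates costs a union bound exponential in $S$.

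Below, $C$ denotes constants with the stated dependence, which may change from line to line. For part (a), put $\nu=\min\{1,(\alpha-2)/2\}$. In both parts let $\alpha'=(\alpha+\nu+2)/2$, so that $\nu+2<\alpha'<\alpha$. Put $\Lambda=\sigma\sqrt{\log L}$. Because the links are separated, $\sum_{k:d_{lk}\ge D}d_{lk}^{-t}=O(D^{2-t})$ for each $t>2$ and all $D\ge1$.

### A. Preliminary Estimates

*Lemma 2:* There are a constant $C_1\ge3$ and an event $\Omega$ of probability at least $1-\delta/2$ on which, with $K=C_1e^\Delta$, every equilibrium of spread at most $\Delta$ satisfies

$$
|y_l+\Lambda|\le\log K,\qquad A_{lk}\le Kd_{lk}^{-\alpha'}\qquad(l\ne k). \tag{3}
$$

*Proof:* The variables $Y_{lk}=(\xi_l+\xi_k)/\sqrt2$ are standard normal. The graph of pairs with $G_{lk}\ge\beta$ has bounded degree and no isolated vertex, so it has a matching of size at least $L/C$. The $Y_{lk}$ on this matching are independent. With probability at least $1-\delta/4$, their maximum exceeds $\sqrt{2\log L}-C$.

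Also, $\Pr(Y_{lk}>\sqrt{2\log L}+u)\le e^{-u^2/2}/L$ for $u\ge0$. Take $u^2=2\log(Cd_{lk}^3)$ and sum over pairs. With probability at least $1-\delta/4$, all pairs satisfy

$$
\sigma(\xi_l+\xi_k)/2\le\Lambda+C+(\alpha-\alpha')\log d_{lk}.
$$

On both events, some entry of $A$ is at least $e^{\min y+\Lambda}/C$, and every entry is at most $Ce^{\max y+\Lambda}d_{lk}^{-\alpha'}$. The norm $\|A\|=1$ lies between the largest entry and the largest row sum. Hence $\min y+\Lambda\le C$ and $\max y+\Lambda\ge-C$, and (3) follows. ∎

For $r\ge1$, an *$r$-box* is a nonempty set $B=\{l:z_l\in o+(-r,r)^2\}$, indexed by its center $o\in r\mathbf Z^2$. A box has at most $16r^2$ links. The $r$-boxes split into four families, each consisting of disjoint boxes. Call $B$ *$h$-tight* if $e^{-h}\le\|A_B\|\le1$.

*Lemma 3:* Let an equilibrium satisfy (3), and let $0<h\le1$. The links lying in no $h$-tight $r$-box carry at most a fraction $CKr^{-\nu}/h$ of the total price.

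*Proof:* Put $\chi_B(l)=\prod_{i=1}^2\cos(\pi(z_{l,i}-o_i)/2r)$ on $B$, and zero elsewhere. Then $\sum_B\chi_B(l)^2=1$ and

$$
\sum_B(\chi_B(l)-\chi_B(k))^2\le C\min\{1,d_{lk}^2/r^2\}\le C(d_{lk}/r)^\nu.
$$

Using $A\psi=\psi$ and then (3),

$$
\begin{aligned}
\sum_B\big(\|\chi_B\psi\|^2-(\chi_B\psi)^TA(\chi_B\psi)\big)
&=\frac12\sum_{l,k}A_{lk}\psi_l\psi_k\sum_B(\chi_B(l)-\chi_B(k))^2\\
&\le CKr^{-\nu}\|\psi\|^2.
\end{aligned}
$$

Every term on the left is nonnegative, and is at least $(h/2)\|\chi_B\psi\|^2$ if $B$ is not tight. The price of the links in question is at most the sum of $\|\chi_B\psi\|^2$ over those boxes. ∎

*Lemma 4:* For a standard normal $Z$, real $\tau$, $\theta>0$, and $0<a<1$,

$$
\Pr(\tau-\theta\le Z\le\tau)\le C\theta a^{-1/2}e^{\theta^2/a}\Pr(Z>\tau)^{1-a}.
$$

*Proof:* This is immediate for $\tau\le0$. For $\tau>0$, put $p=\Pr(Z>\tau)$. By the Mills ratio bound, the density on the interval is at most $C(1+\tau)e^{\theta\tau}p$. Now use $p^a\le e^{-a\tau^2/2}$, $\theta\tau\le\theta^2/a+a\tau^2/4$, and $(1+\tau)e^{-a\tau^2/4}\le Ca^{-1/2}$. ∎

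We combine Lemma 4 with Hölder's inequality,

$$
\sum_{i=1}^np_i^{1-a}\le n^a\Big(\sum_ip_i\Big)^{1-a}. \tag{4}
$$

For $n\le4L$ and $a=1/\log L$, the right side is at most $C(1+\sum_ip_i)$.

For a deterministic $\mathbf y$, put $p_B=\Pr(\|A_B(\mathbf y)\|>1)$, and let $\Pi(r)$ be the sum of $p_B$ over all $r$-boxes.

*Lemma 5:* Fix $\mathbf y$ and $r$. Let $E_i$ be finitely many events, each determined by the shadowing on a fixed nonempty set of links, its support. Suppose that $\sum_i\Pr(E_i)\le w(1+\Pi(r))$. For any $v>0$ and integer $m\ge1$, the probability that $\|A(\mathbf y)\|\le1$ and $m$ of the events with disjoint supports occur is at most

$$
\max\{(ewv)^m,\ 2e^{-vm/4}\}.
$$

*Proof:* If $1+\Pi(r)\le vm$, independence and a union bound give $(wvm)^m/m!\le(ewv)^m$. Otherwise, choose a family of disjoint boxes with $\sum p_B\ge\Pi(r)/4$. Since $\|A_B\|\le\|A\|$, we get $\Pr(\|A\|\le1)\le e^{-\Pi(r)/4}\le2e^{-vm/4}$. ∎

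It remains to remove the dependence of $\mathbf y$ on the shadowing. The vectors $\mathbf{Rx}-\log\mathbf g$ obeying the first bound in (3) form a deterministic set of affine dimension at most $S$ and sup-norm diameter at most $2\log K$. Take a maximal $h$-separated subset and subtract $h$ from all coordinates. By a volume comparison, the resulting set $\mathcal N_h$ satisfies

$$
|\mathcal N_h|\le(1+4h^{-1}\log K)^S. \tag{5}
$$

For each equilibrium obeying (3), some $\mathbf y'\in\mathcal N_h$ has $y_l-2h\le y_l'\le y_l$ for all $l$. Then $e^{-2h}A(\mathbf y)\le A(\mathbf y')\le A(\mathbf y)$ entrywise. In particular, $\|A(\mathbf y')\|\le1$, and a box that is $h'$-tight at $\mathbf y$, with $h'\ge h$, is $3h'$-tight at $\mathbf y'$.

### B. Proof of Part (a)

By taking the constant in the hypothesis large, we may assume that $e^\Lambda$ and $L$ exceed any prescribed power of $K$. We also have $1/\sigma\le\sqrt{\log L}$. Put $r=L^{1/100}$ and $h=r^{-\nu/2}$.

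Call a link *faded* if $\xi_l\ge0.9\sqrt{\log L}$. This has probability at most $L^{-0.405}$. The probability that some $r$-box contains three faded links is at most $4L(16r^2)^3L^{-1.215}\le\delta/4$. We discard this event and the complement of $\Omega$.

*Prices lie near faded links.* Suppose that $y_l\le-\Lambda+\log K$ and $A_{lk}\le Kd_{lk}^{-\alpha'}$ on a set $B$. Let $\phi\succeq0$ be a unit eigenvector of $A_B$ with eigenvalue at least $1/2$. Form $A'$ from $A_B$ by keeping the entries that join two unfaded links or have $d_{lk}>D$. Its row sums give

$$
\|A'\|\le CK\big(e^{-\Lambda/10}+D^{2-\alpha'}\big).
$$

If $l\in B$ is farther than $D$ from every faded link of $B$, its row is unchanged, so $\phi_l\le2(A'\phi)_l$. Taking $D=(CK)^{1/(\alpha'-2)}$ with $C$ large, we obtain

$$
\sum_{\text{such }l}\phi_l^2\le4\|A'\|^2\le\epsilon/2. \tag{6}
$$

Apply (6) to the whole network, and apply Lemma 3, whose bound is $CKh\le\epsilon/2$. All but a fraction $\epsilon$ of the price lies on links that belong to an $h$-tight box and are within $D$ of a faded link. Since $D\le r$, at most 18 faded links are within $D$ of any box. So each tight box contributes at most $CD^2\le Ce^{C\Delta}$ links. It suffices to show that there are fewer than $24S$ tight boxes.

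*Few boxes are tight.* Fix $\mathbf y'\in\mathcal N_h$. Ignore boxes with $A_B=0$, which are never tight, and put

$$
f_B(\xi)=\log\|A_B(\mathbf y')\|=\max_{\phi\succeq0,\ \|\phi\|=1}\log\phi^TA_B(\mathbf y')\phi.
$$

This function is convex and nondecreasing in each coordinate. For a maximizing $\phi$, its right partial derivatives satisfy $\partial_l^+f_B\ge\sigma\phi_l^2$. Equality holds wherever $f_B$ is differentiable, hence almost everywhere.

Suppose that $B$ is $h$-tight at an equilibrium approximated by $\mathbf y'$. Apply (6) to $A_B(\mathbf y')$. As $B$ has at most two faded links, some $l\in B$ has $\phi_l^2\ge\mu:=1/(CD^2)$. Thus the event

$$
E_{B,l}=\{-3h\le f_B\le0,\ \ \partial_l^+f_B\ge\sigma\mu\},
$$

with support $B$, occurs. We bound its unconditional probability. Let $p_{B,l}=\Pr(f_B>0,\ \partial_l^+f_B\ge\sigma\mu)$. The partial derivatives almost surely sum to $\sigma$, so $\sum_lp_{B,l}\le p_B/\mu$.

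Condition on all coordinates except $\xi_l$. If $E_{B,l}$ is still possible, let $\tau$ be the largest $\xi_l$ with $f_B\le0$. By convexity, $E_{B,l}$ forces $\xi_l\in[\tau-\theta,\tau]$, where $\theta=3h/(\sigma\mu)$. Every $\xi_l>\tau$ gives the event defining $p_{B,l}$.

Use Lemma 4 with $a=1/\log L$, noting that $\theta^2/a\le1$. Remove the conditioning by Jensen's inequality, and sum over the at most $4L$ pairs $(B,l)$ by (4). This gives

$$
\sum_{B,l}\Pr(E_{B,l})\le w(1+\Pi(r)),\qquad w=Ch\mu^{-2}\log L.
$$

Among $24S$ boxes, $m=6S$ are disjoint. Take $v=4\log L$ in Lemma 5. Since $L$ exceeds a large power of $K$, we have $ewv\le\sqrt h$ and $|\mathcal N_h|\le h^{-2S}$. The union bound over $\mathcal N_h$ is therefore at most $2h^{3S}h^{-2S}\le\delta/4$. ∎

### C. Proof of Part (b)

By part (a), we may assume that $\log L\le C(1+\Delta)^2/\sigma^2$. Put $b=(\nu-1)/2$ and

$$
r_0=(C_2K/\sigma)^{1/(\nu-1)},\qquad r_j=2^jr_0,\qquad h_j=\sigma2^{-bj}/r_j.
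$$

Let $J$ be the least integer with $2^{bJ}\ge\sqrt{\log L}$. For large $C_2$, all $h_j\le1$. Call a link *critical* if it lies in an $h_j$-tight $r_j$-box for every $j=0,\dots,J$. On $\Omega$, Lemma 3 bounds the fraction of the price on the other links by

$$
\sum_jCKr_j^{-\nu}/h_j=(C/C_2)\sum_j2^{-bj}\le\epsilon.
$$

So it suffices to count critical links.

*Two kinds of events.* Fix $\mathbf y'\in\mathcal N_{h_J}$ and put $\Pi=\max_{j\le J}\Pi(r_j)$. For an $r_j$-box $B$, let $T_B$ be the event that $B$ is $3h_j$-tight at $\mathbf y'$.

Adding $t$ to all $\xi_l$ in $B$ adds $\sigma t$ to $f_B$. Hence $f_B=\sigma(Z-\tau)/\sqrt{|B|}$, where $Z=|B|^{-1/2}\sum_{l\in B}\xi_l$ is standard normal and $\tau$ is independent of $Z$. Lemma 4 with $\theta=12\cdot2^{-bj}$, followed by Jensen's inequality, gives

$$
\Pr(T_B)\le C2^{-bj}a^{-1/2}\exp(144\cdot4^{-bj}/a)\,p_B^{1-a}. \tag{7}
$$

A *single event* is $T_B$ for an $r_J$-box $B$. By (7) and (4) with $a=1/\log L$, the probabilities of all single events sum to at most $C(1+\Pi)$.

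A *pair event* is $T_B\cap T_{B'}$, where $B$ is an $r_j$-box with $j<J$, and $B'$ is an $r_0$-box disjoint from $B$ and within distance $12r_j$ of it. Take $a=b/4$. For a given $B$ there are at most $C4^j$ choices of $B'$. Let $\Pi_B$ be the sum of their $p_{B'}$. By independence, (7), and (4), the pair events with first box $B$ have total probability at most

$$
C2^{-bj}4^{aj}p_B^{1-a}\Pi_B^{1-a}\le C2^{-bj/2}p_B^{a}\Pi_B^{1-a}\le C2^{-bj/2}(p_B+\Pi_B).
$$

Each $B'$ is paired with at most $C$ boxes of a given scale. Summing over $B$ and $j$ gives at most $C\Pi$. Thus pairing absorbs the loss in the exponent $1-a$ without a factor depending on $L$.

Lemma 5 now applies to all single and pair events together, with $w=C$ and $v=1/(e^2w)$. Its bound is at most $2e^{-m/C}$. By (5) and the bound on $\log L$, we have $|\mathcal N_{h_J}|\le(4K/\sigma)^{CS}$. Choose $m=\lceil C_3S\log(4K/\sigma)\rceil$ with $C_3$ large. Then, with probability at least $1-\delta/2$, no net point with $\|A(\mathbf y')\|\le1$ has $m$ occurring events with disjoint supports.

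*Critical links produce disjoint events.* Let $\mathcal Z$ be a maximal set of critical links with mutual distances at least $6r_0$. There are at most $Cr_0^2|\mathcal Z|$ critical links. For $i\in\mathcal Z$, let $D_i$ be the distance to the nearest other member, or $\infty$ if there is none. The open discs of radius $D_i/2$ about the members are disjoint.

Let $j(i)$ be the largest $j\le J$ with $6r_j\le D_i$. Any $r_j$-box containing $i$, with $j\le j(i)$, lies in the disc of $i$. At the net point approximating the equilibrium, each $i$ yields an event that occurs:

- If $j(i)=J$, a tight $r_J$-box containing $i$ gives a single event.
- Otherwise $D_i<12r_{j(i)}$. A tight $r_{j(i)}$-box containing $i$ and a tight $r_0$-box containing its nearest neighbor give a pair event.

A point in the plane is a nearest neighbor of at most six others. So each disc is used by at most seven of these events, and each event uses at most two discs. A greedy choice gives at least $|\mathcal Z|/14$ events with disjoint supports. Hence $|\mathcal Z|<14m$ and

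$$
N_\epsilon\le Cr_0^2m\le Ce^{C\Delta}S\sigma^{-2/(\nu-1)}\log(4/\sigma).\qquad∎
$$

## VI. Tightness: How Far the Delay Can Be Spread

A *cell* is a square wrap-around grid of $M\ge9$ links, with cross gains $(2\bar d_{lk})^{-\alpha}$, where $\bar d$ is the wrap-around Euclidean distance. One flow with utility $\log x$ traverses all its links, and $g_l=g$.

Listing each coordinate in the order $0,1,-1,2,-2,\dots$ places the cell on a planar unit grid with $d_{lk}\le2\bar d_{lk}$. Hence $S$ separated cells, with zero gain between cells, satisfy (A1) and (A2) with $L=SM$ and $\beta=2^{-\alpha}$. Put $\bar\alpha=\min\{\alpha,4\}$ and

$$
\omega=\begin{cases}1,&2<\alpha<3,\\ \log M,&\alpha=3,\\ M^{(\bar\alpha-3)/2},&\alpha>3.\end{cases}
$$

*Theorem 2:* There is $C_0=C_0(\alpha)\ge1$ such that the following holds if $C_0\sigma\omega\sqrt{\log M}\le1$ and $g$ is large enough. With probability at least $1-26/M$, the network of $S$ cells has an equilibrium, its prices are unique, its spread is at most $4\sigma\sqrt{\log L}$, and $N_{1/2}\ge SM/16$.

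*Proof:* Constants here depend only on $\alpha$. Consider one cell. For $\zeta\in\mathbf R^M$, let $\mathbf P(\zeta)$ be the Perron vector solving $e^{\zeta_l}I_l=\rho P_l$, normalized by $\max_lP_l=1$. If $g>\rho$ at $\zeta=\sigma\xi$, Lemma 1 shows that the equilibrium has these powers up to scale. Its rate is $x=\log(g/\rho)$, and its prices are proportional to $P_lI_l$ with sum $1/x$.

We first show that each $\log(P_l/P_k)$ is $C\omega$-Lipschitz on $\mathcal K=\{\zeta:\min_lP_l(\zeta)\ge1/e\}$.

Let $\mathcal E(f)=\frac12\sum_{l\ne k}G_{lk}(f_l-f_k)^2$, and suppose that $f$ is supported on at most $n\le M/2$ links. Sum $\|f-f(\cdot+q)\|^2$ over the $2n$ shortest shifts $q$, all of length $O(\sqrt n)$. At least $n$ of them move any given link outside the support, so the sum is at least $n\|f\|^2$. It is at most $Cn^{\alpha/2}\mathcal E(f)$ by the definition of the gains. It is also at most $Cn^2\mathcal E(f)$, by splitting each shift into unit steps. Therefore

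$$
\|f\|^2\le Cn^{\bar\alpha/2-1}\mathcal E(f). \tag{8}
$$

Take $\zeta,\zeta'\in\mathcal K$, and put $u_l=P_l'/P_l\in[1/e,e]$. Then

$$
\sum_{k\ne l}G_{lk}P_lP_k(u_l-u_k)=F_l:=P_lP_l'\Big(\frac{I_l}{P_l}-\frac{I_l'}{P_l'}\Big). \tag{9}
$$

On $\mathcal K$, the ratio $I_l/P_l=\rho e^{-\zeta_l}$ lies in $[1/C,C]$. By the mean value theorem, $F_l=\kappa_l(\zeta_l'-\zeta_l-\log(\rho'/\rho))$ with $\kappa_l\in[1/C,C]$. Since (9) gives $\sum_lF_l=0$, the number $\log(\rho'/\rho)$ is the $\kappa$-weighted mean of $\zeta'-\zeta$. Hence $\|F\|\le C\|\zeta'-\zeta\|$.

Next we use a truncation argument in the manner of [18]. Order the values as $u_{(1)}\ge\dots\ge u_{(M)}$. For $2\le n\le\lfloor M/2\rfloor+1$, multiply (9) by $f=(u-u_{(n)})^+$ and sum. This gives $\mathcal E(f)\le e^2\|F\|\|f\|$, so by (8),

$$
u_{(\lceil n/2\rceil)}-u_{(n)}\le\sqrt{2/n}\,\|f\|\le Cn^{(\bar\alpha-3)/2}\|F\|.
$$

Sum along $n\mapsto\lceil n/2\rceil$, starting from $\lfloor M/2\rfloor+1$, and repeat for $-u$. We get $\max u-\min u\le C\omega\|\zeta'-\zeta\|$, which proves the Lipschitz claim.

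Extend $\log(P_l/P_k)$ from $\mathcal K$ to a function $H$ on $\mathbf R^M$ with the same Lipschitz constant. The point reflection $\iota$ of the cell that exchanges $l$ and $k$ preserves $\mathcal K$ and reverses the sign of $\log(P_l/P_k)$. So $H_{lk}(\zeta)=(H(\zeta)-H(\iota\zeta))/2$ is another such extension, and $H_{lk}(t\sigma\xi)$ has mean zero for every $t$.

Gaussian concentration [19] states that an $\ell$-Lipschitz function of a standard normal vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2\ell^2}$. For large $C_0$, it gives

$$
\Pr(|H_{lk}(t\sigma\xi)|>1/6)\le2M^{-4}\qquad(0\le t\le1).
$$

Take a union bound over $l,k$ and $t\in\{1/M,2/M,\dots,1\}$, and use $\Pr(\|\xi\|>M)\le1/M$ to interpolate. With probability at least $1-3/M$, we have $|H_{lk}(t\sigma\xi)|\le1/3$ for all $l,k$ and all $t\in[0,1]$.

The continuous function $t\mapsto-\log\min_lP_l(t\sigma\xi)$ starts at zero. On this event it cannot take a value in $(1/3,1]$, so it is at most $1/3$ at $t=1$. The products $P_lI_l$ then agree within a factor $e^{2/3}<2$. Call such a cell *flat*.

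By Markov's inequality, at most $S/8$ cells fail to be flat, except with probability $24/M$. Also, $\max_l|\xi_l|\le2\sqrt{\log L}$ except with probability $2/L$. In that case each $\log\rho$ is within $2\sigma\sqrt{\log L}$ of its value at $\zeta=0$. This bounds the spread and, for large $g$, makes all rates positive and equal within a factor 2.

Each cell then holds at most a fraction $2/S$ of the total price. The cells that are not flat hold at most $1/4$, and a link of a flat cell holds at most $4/(SM)$. Collecting half of the price takes at least $SM/16$ links. ∎

For $S\le e^{1/\sigma^2}$, the spread in Theorem 2 is below 6. Taking $M$ as large as allowed, we obtain the following bounds on the worst-case number of bottlenecks. They hold up to constant factors as $\sigma\to0$, with $\Delta=6$ and a constant $c>0$.

| Path loss | Attained (Theorem 2) | Upper bound (Theorem 1) |
|---|---|---|
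| $\alpha>4$ | $S\sigma^{-2}/\log(1/\sigma)$ | $S\sigma^{-2}\log(1/\sigma)$ |
| $3<\alpha\le4$ | $S(\sigma^2\log(1/\sigma))^{-1/(\alpha-3)}$ | $S\sigma^{-2/(\alpha-3)-o(1)}$ |
| $\alpha=3$ | $S\exp(c\sigma^{-2/3})$ | $S+\exp(C\sigma^{-2})$ |
| $2<\alpha<3$ | $S\exp(c\sigma^{-2})$ | $S+\exp(C\sigma^{-2})$ |

## VII. Some Practical Issues: Power Limits, Exact Rates, and Asymmetry

### A. Power Limits

Add noise $n_l\ge n_{\min}>0$ to $I_l$, and impose $P_l\le P_{l,\max}\le\Gamma n_{\min}$, where $\Gamma\ge1$. Concentration then has a simpler cause, which needs neither symmetry nor a bound on the spread.

*Proposition 1:* Let $0\le G_{lk}\le d_{lk}^{-\alpha}$ for $l\ne k$, with $\alpha>3$. For Lebesgue-almost all direct gains, every equilibrium has $N_\epsilon\le CS\Gamma^4/\epsilon^2$, where $C$ depends only on $\alpha$.

*Proof:* Condition (2) becomes $\lambda_l=\sum_{k\ne l}\lambda_kQ_{kl}+\eta_l$, where $\eta\succeq0$ has support $\mathcal T$ among the links at full power. Summing over $l$ shows that $\mathcal T$ is nonempty.

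The set $\mathcal V\supseteq\mathcal T$ of links with positive price is saturated and receives interference only from $\mathcal V$. So the direct gains on $\mathcal V$ are a smooth function of $\mathbf x$ and the powers on $\mathcal V\setminus\mathcal T$, which are $S+|\mathcal V|-|\mathcal T|$ variables. If $|\mathcal T|>S$, the image is a null set. There are finitely many choices of $(\mathcal V,\mathcal T)$, so $|\mathcal T|\le S$ almost everywhere.

Let $f_l$ be the distance from link $l$ to $\mathcal T$. We have $\sum_{k\ne l}Q_{lk}\le1-1/(C\Gamma)$ and $\sum_{k\ne l}Q_{lk}d_{lk}\le C\Gamma$. Hence

$$
\sum_k\lambda_kf_k=\sum_{l\ne k}\lambda_lQ_{lk}f_k\le\Big(1-\frac1{C\Gamma}\Big)\sum_l\lambda_lf_l+C\Gamma\sum_l\lambda_l.
$$

The price-weighted mean of $f$ is thus at most $C\Gamma^2$. By Markov's inequality, all but a fraction $\epsilon$ of the price lies within distance $C\Gamma^2/\epsilon$ of $\mathcal T$. ∎

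This bound degenerates as $\Gamma\to\infty$, and Theorem 1 covers $\Gamma=\infty$. We have not proved a bound uniform in $\Gamma$.

### B. Exact Rates

Theorem 1 also holds for $c_l=\log(1+\mathrm{SIR}_l)$, for KKT points with all $\mathrm{SIR}_l\ge1$ and with $y_l=\log(\mathrm{SIR}_l/g_l)$. Indeed, (2) then holds for $\lambda_l\mathrm{SIR}_l/(1+\mathrm{SIR}_l)$, which lies between $\lambda_l/2$ and $\lambda_l$. The map $c\mapsto\log(e^c-1)$ has slope in $[1,2]$ for $c\ge\log2$, so (5) holds with 8 in place of 4. After halving $\epsilon$, the proof is unchanged.

### C. Asymmetric Gains

Symmetry cannot simply be dropped from Theorem 1. Consider a ring carrying one flow, in which each link is disturbed only by its successor. Then $Q$ is a cyclic permutation, and (2) forces all prices to be equal, whatever the shadowing. This is an extreme form of the delocalization by drift studied by Hatano and Nelson [20].

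## VIII. Conclusion

Joint congestion and power control saturates every link of an interference-limited network. Yet under (A1)–(A3) and a bounded spread of rates, the delay still gathers on at most a constant number of links per flow, however large the network. The worst-case constant is polynomial in $1/\sigma$ above path loss exponent 3 and exponential in $1/\sigma^2$ below it. The correct order at $\alpha=3$, the effect of log-normal cross gains, and the amount of asymmetry that concentration can tolerate remain open.

## References

[1] M. Chiang, "Balancing transport and physical layers in wireless multihop networks: Jointly optimal congestion control and power control," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 1, 2005.

[2] F. P. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, 1998.

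[3] S. H. Low, L. L. Peterson, and L. Wang, "Understanding TCP Vegas: A duality model," *J. ACM*, vol. 49, 2002.

[4] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Math. J.*, vol. 42, 1975.

[5] D. O'Neill, D. Julian, and S. Boyd, "Seeking Foschini's genie: Optimal rates and powers in wireless networks," manuscript, Stanford Univ.

[6] A. L. Moustakas, P. Mertikopoulos, and N. Bambos, "Power optimization in random wireless networks," arXiv:1202.6348.

[7] M. M. Halldórsson and T. Tonoyan, "Wireless link capacity under shadowing and fading," arXiv:1706.05269.

[8] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Commun. Math. Phys.*, vol. 157, 1993.

[9] H. Jiang and Y. Shi, "Localization for Anderson models with power-law hopping at non-subcritical decay exponents," arXiv:2612.05335.

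[10] M. Biskup and W. König, "Eigenvalue order statistics for random Schrödinger operators with doubly-exponential tails," *Commun. Math. Phys.*, vol. 341, 2016.

[11] A. Astrauskas, "From extreme values of i.i.d. random fields to extreme eigenvalues of finite-volume Anderson Hamiltonian," *Probab. Surv.*, vol. 13, 2016.

[12] OpenAI, "Pure-point spectrum for the two-dimensional Anderson model at every positive disorder," preprint, github.com/openai/math, Sep. 2026.

[13] Y. Imry and S.-k. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[14] A. Rodríguez *et al.*, "Anderson transition in low-dimensional disordered systems driven by nonrandom long-range hopping," arXiv:cond-mat/0204496.

[15] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[16] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B*, vol. 44, 1981.

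[17] N. Minami, "Local fluctuation of the spectrum of a multidimensional Anderson tight binding model," *Commun. Math. Phys.*, vol. 177, 1996.

[18] G. Stampacchia, "Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus," *Ann. Inst. Fourier*, vol. 15, 1965.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[20] N. Hatano and D. R. Nelson, "Localization transitions in non-Hermitian quantum mechanics," *Phys. Rev. Lett.*, vol. 77, 1996.
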